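# On the set of calm multipliers in MPECs with a convex lower level

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49J53, 90C31, 90C33, 90C46.

*Key words and phrases.* Mathematical programs with equilibrium constraints, calmness, perturbation mapping, Lagrange multipliers, artificial local solutions.

## Abstract

When a mathematical program with equilibrium constraints (MPEC) is rewritten via KKT conditions, its perturbation mapping may be calm at some lower-level multipliers and not at others. We ask what a single calm multiplier implies and which sets of calm multipliers can occur. The lower-level set is given by convex $\mathscr C^2$ inequalities independent of the control. The state Jacobian of the equilibrium mapping is assumed positive semidefinite plus, which covers convex lower-level programs and strongly monotone variational inequalities. In this setting, and with no constraint qualification, one calm multiplier implies the calmness of the original perturbation mapping and the Aubin property of the multiplier mapping relative to the feasible set. In particular, the KKT form has no artificial local solutions at calm multipliers. Under the Mangasarian-Fromovitz constraint qualification and strict complementarity, the set of calm multipliers is either empty or an explicit convex set dense in the multiplier polytope, and we determine which case occurs. Without strict complementarity, every relatively open subset of every polytope arises, up to an affine isomorphism.

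## 1 Introduction

Since the work of Ye and Ye [14], calmness has been a standard qualification condition for the M-stationarity of solutions to *mathematical programs with equilibrium constraints* (MPECs). We deal with problems of the form

$$\begin{aligned}&\underset{x,y}{\text{minimize}}\ \ \varphi(x,y)\\ &\text{subject to}\ \ 0\in F(x,y)+N_\Gamma(y),\quad x\in\omega.\end{aligned}\tag{1}$$

Here $\omega\subset\mathbb R^n$ is closed, $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ is continuously differentiable, and

$$\Gamma=\{y\in\mathbb R^m\mid q_i(y)\le0,\ i=1,\dots,s\}\tag{2}$$

with convex functions $q_i$ of class $\mathscr C^2$. In terms of $\mathscr L(x,y,\lambda):=F(x,y)+\nabla q(y)^\top\lambda$, the *enhanced* form of (1) reads

$$\begin{aligned}&\underset{x,y,\lambda}{\text{minimize}}\ \ \varphi(x,y)\\ &\text{subject to}\ \ \mathscr L(x,y,\lambda)=0,\quad q(y)\in N_{\mathbb R^s_+}(\lambda),\quad x\in\omega.\end{aligned}\tag{3}$$

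Nonunique multipliers cause two known difficulties. First, (3) may have *artificial* local solutions, whose $(x,y)$-part does not solve (1) locally. Dempe and Dutta [7] showed, for bilevel programs, that one can return to (1) under a Slater condition if local optimality holds at *all* multipliers. Benko and Mehlitz [3] developed an abstract theory of this passage, based on continuity properties of the multiplier mapping.

Second, the perturbation mappings $M$ of (1) and $\tilde M$ of (3) have different calmness properties. Adam, Henrion and Outrata proved that, under the Mangasarian-Fromovitz constraint qualification (MFCQ), the calmness of $\tilde M$ at *all* multipliers implies that of $M$ [1, Proposition 3.1]. They obtained the converse under stronger conditions on $q$ such as linear independence; see also the journal version [2]. In their examples, $\tilde M$ is calm at all multipliers but one, or at none, although $M$ is calm. Gfrerer and Ye [9] gave a convex example of the latter kind.

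The explicit stationarity conditions in [1, Corollary 2.1] are derived at those multipliers where $\tilde M$ is calm. We call them *calm multipliers*. Two questions arise: what does the existence of *one* calm multiplier say about (1), and what can the set of all of them look like? If there is no control and the state is an isolated solution, calm multipliers are the noncritical ones studied in [10, 12]. We are not aware of an earlier answer in the presence of a control.

We answer both questions when $\nabla_yF$ is positive semidefinite plus at the reference point, see (A2) below. This is automatic if $F(x,\cdot)$ is the gradient of a convex function or is strongly monotone.

1. One calm multiplier suffices for the calmness of $M$. Moreover, local optimality in (3) at this multiplier is equivalent to local optimality in (1). No constraint qualification for $\Gamma$ and no regularity of $\omega$ is needed (Theorems 3.1 and 4.1). So the first difficulty occurs only at multipliers affected by the second one.
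2. Under MFCQ and strict complementarity, the set of calm multipliers is either empty or given by an explicit kernel condition. It is nonempty exactly when $M$ is calm and the active constraints stay active, with constant rank, along the feasible set of (1) (Theorem 3.2).
3. Without strict complementarity, relative openness is the only restriction on this set, even when the lower level is a Euclidean projection (Theorem 3.3).

Section 2 contains the setting and three lemmas. Section 3 is the technical core, and it includes examples showing that our assumptions cannot simply be dropped. Section 4 collects the consequences for (1) and (3), and Section 5 applies them to bilevel programs. One longer construction is placed in the Appendix.

We write $w=(x,y)$ and use the Euclidean norm. The distance to a set $C$ is $d(\cdot,C)$, the closed unit ball is $\mathbb B$, and $\mathbb B_\varepsilon(p):=p+\varepsilon\mathbb B$. Minima and inequalities between vectors are understood componentwise. Numbered results of Adam, Henrion and Outrata are quoted from the preprint [1].

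## 2 Problem setting and preliminaries

We fix a feasible point $\bar w=(\bar x,\bar y)$ of (1). Since inactive constraints have no local influence, we assume that $q(\bar y)=0$.

### 2.1 Background from variational analysis

For a closed set $C$, the *tangent cone* $T_C(\bar p)$ consists of all limits of $(p_k-\bar p)/t_k$ with $p_k\in C$ and $t_k\downarrow0$. For a convex set $C$, the symbol $N_C$ denotes the normal cone of convex analysis. The *dual* of a cone $C$ is $C^*:=\{v\mid\langle v,p\rangle\ge0\ \forall p\in C\}$.

**Definition 2.1** *A multifunction $S$ has the Aubin property relative to a set $X$ at $(\bar a,\bar p)\in\operatorname{gph}S$ if, for some $L\ge0$ and some neighborhood $V$ of $\bar p$,*

$$S(a)\cap V\subset S(a')+L\|a-a'\|\mathbb B$$

*whenever $a,a'\in X$ are close to $\bar a$. It is calm at $(\bar a,\bar p)$ if such an inclusion holds for $a'=\bar a$ and all $a$ close to $\bar a$.*

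MFCQ at $\bar y$ means that $\nabla q(\bar y)e<0$ for some $e$. It has the following standard consequences near $\bar y$. Every vector in $N_\Gamma(y)$ is a nonnegative combination of the active gradients, the coefficients are bounded by a multiple of its norm, and $d(y,\Gamma)\le L\|\max\{q(y),0\}\|$ for some $L$.

### 2.2 Problem setting

The perturbation mappings of (1) and (3) are

$$M(z):=\{(x,y)\mid x\in\omega,\ z\in F(x,y)+N_\Gamma(y)\},\tag{4}$$

$$\tilde M(z_1,z_2):=\{(x,y,\lambda)\mid x\in\omega,\ z_1=\mathscr L(x,y,\lambda),\ q(y)+z_2\in N_{\mathbb R^s_+}(\lambda)\}.\tag{5}$$

We abbreviate $\tilde M(0):=\tilde M(0,0)$ and put $\Lambda(w):=\{\lambda\mid(w,\lambda)\in\tilde M(0)\}$ and $\bar\Lambda:=\Lambda(\bar w)$. Our object of study is the set of calm multipliers

$$\Lambda_c:=\{\lambda\in\bar\Lambda\mid\tilde M\text{ is calm at }(0,0,\bar w,\lambda)\}.$$

Let $A:=\nabla q(\bar y)$, with rows $a_i^\top$, and let

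$$E:=\nabla_xF(\bar w),\quad G:=\nabla_yF(\bar w),\quad Q(\lambda):=\sum_{i=1}^s\lambda_i\nabla^2q_i(\bar y),\quad H(\lambda):=G+Q(\lambda).$$

Except in the counterexamples of Section 3.1, we assume throughout:

**(A1)** The functions $q_i$ are convex.

**(A2)** The matrix $G$ is *positive semidefinite plus*: $\langle Ge,e\rangle\ge0$ for all $e$, with equality only if $Ge=0$.

Let $\lambda\ge0$. Both $G+G^\top$ and $Q(\lambda)$ are symmetric and positive semidefinite, so

$$\begin{aligned}H(\lambda)e=0&\iff\langle Ge,e\rangle=\langle Q(\lambda)e,e\rangle=0\\ &\iff Ge=G^\top e=Q(\lambda)e=0.\end{aligned}\tag{6}$$

In particular, $H(\lambda)$ is positive semidefinite plus.

We often use the following consequence of continuous differentiability. If $(w_k,\lambda_k)\to(\bar w,\lambda)$, $t_k\downarrow0$ and $(w_k'-w_k,\lambda'_k-\lambda_k)/t_k\to(u,e,\mu)$, then

$$\frac{\mathscr L(w'_k,\lambda'_k)-\mathscr L(w_k,\lambda_k)}{t_k}\to Eu+H(\lambda)e+A^\top\mu,\qquad\frac{q(y'_k)-q(y_k)}{t_k}\to Ae.\tag{7}$$

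### 2.3 Auxiliary results

We first recall how calmness is expressed through the residual

$$\rho(w,\lambda):=\|\mathscr L(w,\lambda)\|+\|\min\{\lambda,-q(y)\}\|.$$

**Lemma 2.1** *A multiplier $\bar\lambda\in\bar\Lambda$ is calm if and only if there is some $\kappa$ such that*

$$d((w,\lambda),\tilde M(0))\le\kappa\rho(w,\lambda)\tag{8}$$

*for all $(w,\lambda)\in\omega\times\mathbb R^m\times\mathbb R^s_+$ near $(\bar w,\bar\lambda)$. In particular, $\Lambda_c$ is relatively open in $\bar\Lambda$.*

*Proof.* If $(w,\lambda)\in\tilde M(z_1,z_2)$, then $\min\{\lambda,-q(y)-z_2\}=0$ and so $\rho(w,\lambda)\le\|z_1\|+\|z_2\|$. Hence (8) implies calmness.

Conversely, let $(w,\lambda)$ be given. Put $(\lambda'_i,z_{2i}):=(0,0)$ if $\lambda_i\le-q_i(y)$, and $(\lambda_i',z_{2i}):=(\lambda_i,-q_i(y))$ otherwise. With $z_1:=\mathscr L(w,\lambda')$ we have $(w,\lambda')\in\tilde M(z_1,z_2)$. The vectors $\lambda-\lambda'$, $z_1$ and $z_2$ are all $O(\rho(w,\lambda))$, so calmness implies (8). □

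The next lemma compares a KKT point with a point for which no multiplier is known.

**Lemma 2.2** *Let $(w'_k,\lambda'_k)\in\tilde M(0)$ converge to $(\bar w,\lambda)$, let $w_k\in M(z_k)$, and let $t_k\downarrow0$. Suppose that $z_k/t_k\to\zeta$ and $(w_k-w_k')/t_k\to(u,g)$. Then $\langle\lambda,Ag\rangle\ge0$ and*

$$\langle Gg,g\rangle+\tfrac12\langle Q(\lambda)g,g\rangle+\limsup_{k\to\infty}\frac{-\langle\lambda_k',q(y_k)\rangle}{t_k^2}\le\langle\zeta-Eu,g\rangle.\tag{9}$$

*All three terms on the left are nonnegative.*

*Proof.* Since $\Gamma$ is convex and $y_k'\in\Gamma$, we have $\langle F(w_k)-z_k,y_k-y'_k\rangle\le0$. Dividing by $t_k$ and using $F(\bar w)=-A^\top\lambda$ gives the first assertion.

Next, $F(w_k')=-\nabla q(y'_k)^\top\lambda'_k$ and $\langle\lambda_k',q(y'_k)\rangle=0$. Taylor's formula therefore yields

$$\langle F(w'_k),y_k-y'_k\rangle=-\langle\lambda'_k,q(y_k)\rangle+\tfrac12t_k^2\langle Q(\lambda)g,g\rangle+o(t_k^2).$$

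Insert this and $F(w_k)=F(w_k')+t_k(Eu+Gg)+o(t_k)$ into the first inequality, and divide by $t_k^2$. This proves (9). The last assertion follows from (A1), (A2) and $y_k\in\Gamma$. □

Finally, we need a variant of a classical existence result for affine variational inequalities.

**Lemma 2.3** *Let $H$ be positive semidefinite plus, and let $D\ni0$ be a convex polyhedron with recession cone $D^\infty$. If $\langle r,e\rangle\ge0$ for all $e\in D^\infty\cap\ker H$, then $0\in He+r+N_D(e)$ has a solution.*

*Proof.* The cone $C:=(D^\infty)^*-HD^\infty$ is polyhedral. Every $e\in C^*$ lies in $D^\infty$ and satisfies $\langle e,He\rangle\le0$, whence $He=0$. Therefore $r\in C^{**}=C$.

Write $D=\{e\mid Be\le b\}$. By the Farkas lemma, $r\in C$ provides $e\in D^\infty\subset D$ and $\nu\ge0$ with $He+r+B^\top\nu=0$. After splitting $e=e^+-e^-$, the KKT system of our inclusion is thus a feasible linear complementarity problem in $(e^+,e^-,\nu)$ with a positive semidefinite matrix. Every such problem is solvable [6, Theorem 3.1.2]. □

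## 3 Properties of calm multipliers

### 3.1 Calmness at a single multiplier

Calmness at $\bar\lambda$ only concerns triples whose last component is near $\bar\lambda$. On the face of it, it says nothing about a feasible point whose multipliers are far from $\bar\lambda$ or do not exist. The following lemma is the key to ruling out such points near $\bar w$.

**Lemma 3.1** *Let $\bar\lambda\in\Lambda_c$, let $(w^0_k,\lambda^0_k)\in\tilde M(0)$ converge to $(\bar w,\bar\lambda)$, and let $w_k\in M(z_k)$. Suppose that $0<t_k:=\|w_k-w_k^0\|\to0$ and $z_k=o(t_k)$. Then, along a subsequence, there are $(w_k^*,\lambda_k^*)\in\tilde M(0)$ with*

$$\|w^*_k-w_k\|=o(t_k),\qquad\|\lambda^*_k-\lambda^0_k\|=O(t_k).$$

*Proof.* Put $H:=H(\bar\lambda)$ and take $\kappa$ from (8). After passing to a subsequence,

$$\frac{w_k-w_k^0}{t_k}\to(u,g),\qquad\frac{\lambda^0_{ki}}{t_k}\to c_i\in[0,\infty],\qquad\frac{-q_i(y^0_k)}{t_k}\to b_i\in[0,\infty].$$

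By complementarity, the sets $I_+:=\{i\mid c_i=\infty\}$ and $I_-:=\{i\mid b_i=\infty\}$ are disjoint. For large $k$ we have $q_i(y^0_k)=0$ on $I_+$ and $\lambda^0_{ki}=0$ on $I_-$. Let $I_0$ contain the remaining indices, and define

$$D:=\{e\mid\langle a_i,e\rangle=0\ (i\in I_+),\ \langle a_i,e\rangle\le b_i\ (i\in I_0)\},\qquad r:=Eu-\sum_{i\in I_0}c_ia_i.$$

*Step 1: the hypothesis of Lemma 2.3 holds.* Fix $e\in D^\infty\cap\ker H$ and $\tau>0$, and consider

$$p_k:=(x^0_k,\ y^0_k+\tau t_ke,\ \lambda^0_k).$$

By (7), $\mathscr L(p_k)=o(t_k)$. The $i$-th component of $\min\{\lambda,-q(y)\}$ at $p_k$ is $o(t_k)$ for $i\in I_+$, and it is eventually zero for $i\in I_-$. For $i\in I_0$, its quotient by $t_k$ tends to $\min\{c_i,b_i-\tau\langle a_i,e\rangle\}\in[0,c_i]$.

Put $C:=\kappa\sum_{i\in I_0}c_i$, which does not depend on $\tau$. By (8) there are $(w'_k,\lambda'_k)\in\tilde M(0)$ such that, along a subsequence depending on $\tau$,

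$$\frac{(w_k',\lambda'_k)-p_k}{t_k}\to(u',e',\mu'),\qquad\|(u',e',\mu')\|\le C.$$

From (7) we get

$$Eu'+He'+A^\top\mu'=0.\tag{10}$$

For $i\in I_-$ we eventually have $q_i(y_k')<0$, so $\mu_i'=0$. Now let $i\in I_0$ with $\langle a_i,e\rangle<0$. For all $\tau$ above a fixed threshold,

$$\lim_{k\to\infty}q_i(y_k')/t_k\le\tau\langle a_i,e\rangle+C\|a_i\|<0.$$

Then $\lambda'_{ki}=0$ for large $k$, so $\mu'_i=-c_i$. For all other indices, $\langle a_i,e\rangle=0$. Since $H^\top e=0$ by (6), multiplying (10) by $e$ gives $\langle Eu',e\rangle=\sum_{i\in I_0}c_i\langle a_i,e\rangle$. Equivalently,

$$\langle r,e\rangle=\langle E(u-u'),e\rangle.$$

We now apply Lemma 2.2 to $w_k$ and $(w_k',\lambda'_k)$. The limit direction is $(u-u',g-e'-\tau e)$ and $\zeta=0$. Hence $\langle E(u-u'),g-e'-\tau e\rangle\le0$, and so

$$\tau\langle r,e\rangle\ge\langle E(u-u'),g-e'\rangle\ge-\|E\|(1+C)^2.$$

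Letting $\tau\to\infty$ shows that $\langle r,e\rangle\ge0$.

*Step 2: matching the control.* By Lemma 2.3 there are $e\in D$ and numbers $\nu_i$, $i\in I_+\cup I_0$, with

$$He+r+\sum_{i\in I_+\cup I_0}\nu_ia_i=0,\qquad\min\{\nu_i,b_i-\langle a_i,e\rangle\}=0\quad(i\in I_0).$$

Define $\tilde\lambda_{ki}$ as $\lambda^0_{ki}+t_k\nu_i$ on $I_+$, as $t_k\nu_i$ on $I_0$, and as $0$ on $I_-$. Then $\tilde\lambda_k\ge0$ for large $k$. The components of $(\tilde\lambda_k-\lambda^0_k)/t_k$ tend to $\nu_i$, $\nu_i-c_i$ and $0$, respectively. Thus (7) shows that

$$\rho(x_k,\ y^0_k+t_ke,\ \tilde\lambda_k)=o(t_k).$$

As $x_k\in\omega$, estimate (8) yields $(w^1_k,\lambda^1_k)\in\tilde M(0)$ with

$$(w_k-w^1_k)/t_k\to(0,h),\quad h:=g-e,\qquad\lambda^1_k-\lambda^0_k=O(t_k).$$

*Step 3: matching the state.* Apply Lemma 2.2 to $w_k$ and $(w^1_k,\lambda^1_k)$. The right-hand side of (9) vanishes, and hence so does each term on the left. By (6), $Hh=0$, so (7) gives $\mathscr L(w_k,\lambda^1_k)=o(t_k)$. Moreover, since $\lambda_k^1\ge0$ and $q(y_k)\le0$,

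$$\|\min\{\lambda^1_k,-q(y_k)\}\|^2\le-\langle\lambda_k^1,q(y_k)\rangle=o(t_k^2).$$

Therefore $\rho(w_k,\lambda^1_k)=o(t_k)$, and one more application of (8) produces $(w_k^*,\lambda_k^*)$. □

Step 3 is an asymptotic form of the classical fact that all solutions of a convex program share the same objective gradient and the same multipliers, cf. [11]. Combining calmness with a solvable linearization, as in Step 2, also underlies the criteria for the Aubin property in [8]. There, solvability is a hypothesis, whereas Step 1 derives it.

**Theorem 3.1** *Assume (A1), (A2) and let $\bar\lambda\in\Lambda_c$. Then there are $L,\varepsilon>0$ with the following property. For all $(w^0,\lambda^0)\in\tilde M(0)\cap\mathbb B_\varepsilon(\bar w,\bar\lambda)$, all $z\in\mathbb R^m$ and all $w\in M(z)\cap\mathbb B_\varepsilon(\bar w)$, there exists $(w^*,\lambda^*)\in\tilde M(0)$ with*

$$\|w^*-w\|\le L\|z\|,\qquad\|\lambda^*-\lambda^0\|\le L\|w-w^0\|.\tag{11}$$

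*In particular, $M$ is calm at $(0,\bar w)$, and $\Lambda$ has the Aubin property relative to $M(0)$ at $(\bar w,\bar\lambda)$.*

*Proof.* Suppose that, for every $k$, the property fails with $L=k$ and $\varepsilon=k^{-2}$. Let $(w'_k,\lambda'_k)\in\tilde M(0)$ and $w_k\in M(z_k)$ be points at which it fails. Let $(w^0_k,\lambda^0_k)$ minimize the coercive function

$$\psi_k(w,\lambda):=\|w-w_k\|+k^{-1}\|\lambda-\lambda_k'\|$$

over the closed set $\tilde M(0)$, and put $t_k:=\|w^0_k-w_k\|$. Comparison with $(w_k',\lambda'_k)$ gives

$$t_k\le2k^{-2},\qquad\|\lambda^0_k-\lambda'_k\|\le k\|w_k-w'_k\|\le2k^{-1}.$$

So $(w^0_k,\lambda^0_k)\to(\bar w,\bar\lambda)$, and this point satisfies the second inequality required in (11). It must then violate the first one, which means that $t_k>k\|z_k\|$. Lemma 3.1 provides, along a subsequence, points $(w^*_k,\lambda^*_k)\in\tilde M(0)$ with

$$\psi_k(w^*_k,\lambda^*_k)\le\psi_k(w^0_k,\lambda^0_k)-t_k+o(t_k)+k^{-1}O(t_k).$$

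For large $k$ this contradicts minimality.

The calmness of $M$ follows from (11) with $(w^0,\lambda^0)=(\bar w,\bar\lambda)$. The Aubin property follows with $z=0$, which forces $w^*=w$. □

The next two examples concern the assumptions. In both, $\omega=\mathbb R$, $\bar w=0$, MFCQ holds and $\bar\Lambda=\{\lambda\in\mathbb R^2_+\mid\lambda_1+\lambda_2=1\}$. Note that Lemma 2.1 uses neither (A1) nor (A2).

**Example 3.1** Let $q(y):=(y_1^2-y_2,-y_2)$ and $F(x,y):=(-2y_1+\theta y_1^2,1)$ with $\theta\in\{0,1\}$. Then (A2) fails, and

$$\mathscr L(w,\lambda)=\big((2\lambda_1-2)y_1+\theta y_1^2,\ 1-\lambda_1-\lambda_2\big).$$

Near any multiplier with $\bar\lambda_2>0$, the quantities $y_1$, $y_2$ and $1-\lambda_1-\lambda_2$ are $O(\rho)$. So all these multipliers are calm.

For $\theta=1$ we have $M(0)=\mathbb R\times\{0\}$ and $(0,(t,t^2))\in M(t^2,0)$. Hence $M$ is not calm. For $\theta=0$, the whole parabola $y_2=y_1^2$ is feasible in (1), whereas $\lambda_2>0$ forces $y=0$. With $\varphi:=y_1$, each of these calm multipliers gives an artificial local solution.

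The same computation gives artificial solutions at calm multipliers for $q(y):=(-y_2,-y_2-y_1^2)$ and $F:=(0,1)$. There (A2) holds and (A1) fails. △

**Example 3.2** Monotonicity of $F(x,\cdot)$ cannot replace (A2). Let

$$q_1(y):=\tfrac12(y_1+y_3)^2-y_4,\quad q_2(y):=\tfrac12(y_1-y_3)^2-y_4,\quad F(x,y):=(y_2,-y_1,-x,1).$$

The set $\tilde M(0)$ is described by $\lambda\in\bar\Lambda$ and $y=(0,(\lambda_2-\lambda_1)x,x,x^2/2)$. Near $\bar\lambda=(\frac12,\frac12)$ one finds successively that

$$\lambda_1+\lambda_2-1,\quad y_1,\quad y_3-x,\quad y_2-(\lambda_2-\lambda_1)x,\quad y_4-x^2/2$$

are $O(\rho)$. So $\bar\lambda$ is calm. On $\tilde M(0)$, the objective $\varphi:=x^2-4y_2^2$ equals $x^2(1-4(\lambda_2-\lambda_1)^2)$. Hence $(\bar w,\bar\lambda)$ is an artificial local solution. △

It also matters that $\Gamma$ does not depend on $x$. For the lower-level problem $\max\{y\mid y\le x,\ y\le-x\}$, the KKT mapping is polyhedral and hence calm. Yet with $\varphi:=y$, the origin together with the multiplier $(\frac12,\frac12)$ is an artificial local solution.

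### 3.2 Calmness under strict complementarity

We say that *strict complementarity* holds if some $\hat\lambda\in\bar\Lambda$ satisfies $\hat\lambda>0$. By (6), the subspace

$$K(\lambda):=\ker A\cap\ker H(\lambda)=\ker A\cap\ker G\cap\bigcap_{i:\ \lambda_i>0}\ker\nabla^2q_i(\bar y)$$

depends only on the support of $\lambda$. It is smallest at positive multipliers, where we denote it by $K_0$. Put

$$\Lambda_0:=\{\lambda\in\bar\Lambda\mid K(\lambda)=K_0\}.$$

This set is convex and contains all positive multipliers, so it is dense in $\bar\Lambda$.

**Theorem 3.2** *Assume (A1), (A2), MFCQ at $\bar y$ and strict complementarity. Then the following statements are equivalent:*

1. *$\Lambda_c\ne\emptyset$.*
2. *$M$ is calm at $(0,\bar w)$, and all $(x,y)\in M(0)$ near $\bar w$ satisfy $q(y)=0$ and $\operatorname{rank}\nabla q(y)=\operatorname{rank}A$.*
3. *$\Lambda_c=\Lambda_0$.*

*In particular, if $G$ is positive definite, then either all multipliers are calm or none is.*

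*Proof.* Clearly, 3 implies 1.

Assume 1. Then $M$ is calm by Theorem 3.1. Being relatively open, $\Lambda_c$ contains some $\bar\lambda>0$. Put $l:=\dim\ker A^\top$. Every neighborhood of $\bar\lambda$ contains $l+1$ affinely independent positive elements of $\bar\Lambda$. By the Aubin property, $\Lambda(w)$ contains $l+1$ affinely independent positive vectors for all $w\in M(0)$ near $\bar w$. Hence $q(y)=0$ and $\dim\ker\nabla q(y)^\top\ge l$. Since the rank cannot drop locally, statement 2 follows.

We next show that $\Lambda_c\subset\Lambda_0$. For $\bar\lambda\in\Lambda_c$ and $e\in K(\bar\lambda)$ we have $\rho(\bar x,\bar y+te,\bar\lambda)=o(t)$. So $(0,e)\in T_{M(0)}(\bar w)$ by (8). Lemma 2.2, applied with the constant sequence $(\bar w,\hat\lambda)$, gives $H(\hat\lambda)e=0$. Thus $e\in K_0$.

It remains to prove that 2 implies $\Lambda_0\subset\Lambda_c$. Fix $\bar\lambda\in\Lambda_0$. We claim that

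$$d(\lambda,\Lambda(w))\le L\|\mathscr L(w,\lambda)\|\tag{12}$$

for some $L$, all $w\in M(0)$ near $\bar w$ and all $\lambda\ge0$ near $\bar\lambda$.

Indeed, the affine space $V(w):=\{\lambda\mid\mathscr L(w,\lambda)=0\}$ is nonempty by MFCQ, and $\Lambda(w)=V(w)\cap\mathbb R^s_+$. By the rank condition, the nonzero singular values of $\nabla q(y)$ are bounded away from zero. Hence $d(\lambda,V(w))=O(\|\mathscr L(w,\lambda)\|)$. In particular, the projection $\hat\lambda(w)$ of $\hat\lambda$ onto $V(w)$ tends to $\hat\lambda$ as $w\to\bar w$, so its components exceed some $\gamma>0$. Let $\lambda'$ be the projection of $\lambda\ge0$ onto $V(w)$, and let $\delta:=\|\lambda-\lambda'\|$. Then $(\gamma\lambda'+\delta\hat\lambda(w))/(\gamma+\delta)$ belongs to $\Lambda(w)$ and has distance $O(\delta)$ from $\lambda$. This proves (12).

Suppose that $\bar\lambda\notin\Lambda_c$. Then there are $(w_k,\lambda_k)\to(\bar w,\bar\lambda)$ with $x_k\in\omega$, $\lambda_k\ge0$ and

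$$t_k:=d((w_k,\lambda_k),\tilde M(0))>0,\qquad\rho(w_k,\lambda_k)=o(t_k).$$

Let the distance be attained at $(w^0_k,\lambda^0_k)$. We may assume that $(w_k-w_k^0,\lambda_k-\lambda^0_k)/t_k\to(u,e,\mu)$. By compactness of Painlevé-Kuratowski convergence [13, Theorem 4.18], we may also assume that the sets $(M(0)-w_k^0)/t_k$ converge to a closed set $Z$.

It suffices to show that $(u,e)\in Z$. In that case there are $w'_k\in M(0)$ with $w_k'-w_k=o(t_k)$, and (12) at $(w'_k,\lambda_k)$ yields the contradiction $t_k=o(t_k)$.

*Step 1: both $(u,e)$ and $Z$ lie in the subspace*

$$S:=\{(u',e')\mid Ae'=0,\ Eu'+H(\bar\lambda)e'\in\operatorname{range}A^\top\}.$$

By (7), $Eu+H(\bar\lambda)e+A^\top\mu=0$. From $q(y^0_k)=0$ and $\rho(w_k,\lambda_k)=o(t_k)$ we get $Ae\le0$ and $\langle\bar\lambda,Ae\rangle=0$. Since $A^\top\hat\lambda=A^\top\bar\lambda$ and $\hat\lambda>0$, it follows that $Ae=0$.

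Now let $w'_k\in M(0)$ generate a point $(u',e')\in Z$. Then $q(y_k')=0$, so $Ae'=0$. By (12) there are $\lambda'_k\in\Lambda(w'_k)$ with $\lambda_k'-\lambda^0_k=O(t_k)$. Thus (7) gives $(u',e')\in S$.

If $(0,e')\in S$, then $\langle H(\bar\lambda)e',e'\rangle=0$, so $e'\in K(\bar\lambda)=K_0$. The linear map $(u',e')\mapsto u'$ on $S$ therefore has kernel $\{0\}\times K_0$. Consequently, for some $L'$,

$$d(e',K_0)\le L'\|u'\|\qquad\text{for all }(u',e')\in S.\tag{13}$$

*Step 2: $Z+(\{0\}\times K_0)\subset Z$.* Let $w'_k\in M(0)$ generate $(u',e')\in Z$, and let $h\in K_0$. By the rank condition there are $h_k\to h$ with $\nabla q(y'_k)h_k=0$. Since $\nabla^2q_i(\bar y)h=0$ for all $i$, we have $q(y'_k+t_kh_k)=o(t_k^2)$. MFCQ provides points $\tilde y_k=y_k'+t_kh_k+o(t_k^2)$ in $\Gamma$.

The vector $v_k:=-F(w'_k)$ lies in $N_\Gamma(y'_k)$ and is orthogonal to $h_k$. It is thus an approximate normal at $\tilde y_k$, and we correct it in the spirit of [5]. Let $y_k''$ be the projection of $\tilde y_k+v_k$ onto $\Gamma$. Then $v_k+\tilde y_k-y''_k\in N_\Gamma(y''_k)$, and

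$$\|\tilde y_k-y''_k\|^2\le\langle v_k,y''_k-\tilde y_k\rangle\le\langle v_k,y_k'-\tilde y_k\rangle=o(t_k^2).$$

As $Gh=0$, we also have $F(x_k',y_k'')=-v_k+o(t_k)$. Hence $(x'_k,y''_k)\in M(z_k)$ with $z_k=o(t_k)$. The calmness of $M$ gives $(u',e'+h)\in Z$.

*Step 3: there are $(u_j,e_j)\in Z$ with $u_j\to u$.* For $\varepsilon>0$, let $\tilde y_k$ now solve the strongly monotone problem

$$0\in F(w^0_k)+t_kEu+(G+\varepsilon I)(y-y^0_k)+N_\Gamma(y).$$

Without the term $t_kEu$, its solution is $y^0_k$. So $\|\tilde y_k-y_k^0\|\le t_k\|Eu\|/\varepsilon$, and $(\tilde y_k-y_k^0)/t_k\to e_\varepsilon$ along a subsequence. Moreover, $(x_k,\tilde y_k)\in M(z_k)$ with $z_k/t_k\to-\varepsilon e_\varepsilon$.

Apply Lemma 2.2 to these points and $(w^0_k,\hat\lambda(w^0_k))$. It gives $\langle\hat\lambda,Ae_\varepsilon\rangle\ge0$, while $q(y_k^0)=0$ gives $Ae_\varepsilon\le0$. Hence $Ae_\varepsilon=0$. By (9),

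$$\varepsilon\|e_\varepsilon\|^2\le-\langle Eu,e_\varepsilon\rangle-\langle(G+\tfrac12Q(\hat\lambda))e_\varepsilon,e_\varepsilon\rangle.$$

The quadratic form of $G+\frac12Q(\hat\lambda)$ is nonnegative, and within $\ker A$ it vanishes exactly on $K_0$. Further, $Eu\perp K_0$, because of $(u,e)\in S$ and (6). So the right-hand side is bounded above by a constant independent of $\varepsilon$, and $\|\varepsilon e_\varepsilon\|=O(\sqrt\varepsilon)$. By the calmness of $M$, the set $Z$ contains a point within $O(\sqrt\varepsilon)$ of $(u,e_\varepsilon)$. Letting $\varepsilon\downarrow0$ completes this step.

Finally, apply (13) to $(u-u_j,e-e_j)\in S$. It provides $h_j\in K_0$ with $e_j+h_j\to e$. By Step 2 and the closedness of $Z$, we obtain $(u,e)\in Z$, as required.

If $G$ is positive definite, then $K(\lambda)=\{0\}$ for all $\lambda$, so $\Lambda_0=\bar\Lambda$. □

Statement 2 involves only the rank of the full matrix $\nabla q(y)$, and only at equilibria. Unlike the constant rank constraint qualification, it requires nothing of subfamilies of gradients or at other points near $\bar y$.

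### 3.3 Calmness without strict complementarity

For strongly monotone equilibria, calmness can be tested with the control and the state held fixed.

**Proposition 3.1** *Assume (A1) and let $G$ be positive definite. Then $\bar\lambda\in\bar\Lambda$ is calm if and only if there is some $L$ such that*

$$d(\lambda,\Lambda(w))\le L\rho(w,\lambda)\tag{14}$$

*for all $w\in M(0)$ near $\bar w$ and all $\lambda\ge0$ near $\bar\lambda$.*

*Proof.* If $\bar\lambda$ is calm, then (8) gives $(w',\lambda')\in\tilde M(0)$ within $\kappa\rho(w,\lambda)$ of $(w,\lambda)$. By Theorem 3.1, $d(\lambda',\Lambda(w))=O(\|w-w'\|)$. This proves (14).

Conversely, let $(x,y,\lambda)\in\tilde M(z)$ be close to $(\bar w,\bar\lambda)$, where $z=(z_1,z_2)$. The mappings $F(x,\cdot)$ are strongly monotone, with a common modulus $\gamma>0$, on a closed ball around $\bar y$. The variational inequality on the intersection of $\Gamma$ with this ball has a solution $y^*=\bar y+O(\|x-\bar x\|)$. It lies in the interior of the ball, so $(x,y^*)\in M(0)$.

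Put $\delta:=\|y-y^*\|$. By (14) there is $\lambda^*\in\Lambda(x,y^*)$ with $\|\lambda-\lambda^*\|\le L'(\|z\|+\delta)$ for a constant $L'$. The convexity of the $q_i$ and the monotonicity of $N_{\mathbb R^s_+}$ give

$$\begin{aligned}\gamma\delta^2&\le\langle F(x,y)-F(x,y^*),y-y^*\rangle\\ &\le\langle z_1,y-y^*\rangle+\langle\lambda-\lambda^*,q(y^*)-q(y)\rangle\\ &\le\langle z_1,y-y^*\rangle+\langle\lambda-\lambda^*,z_2\rangle\le\|z\|\delta+L'\|z\|(\|z\|+\delta).\end{aligned}$$

Hence $\delta=O(\|z\|)$ and $\|\lambda-\lambda^*\|=O(\|z\|)$. □

With this criterion we can show that the dichotomy of Theorem 3.2 breaks down completely without strict complementarity. Consider a nonempty polytope

$$\Pi=\{\xi\in\mathbb R^l_+\mid B\xi=b\}$$

whose first equation is $\sum_j\xi_j=1$. Every nonempty polytope is affinely isomorphic to one of this form, through suitably scaled slacks of its facets.

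**Theorem 3.3** *For each such $\Pi$ there is a mapping $q$, with convex components of degree at most two and satisfying MFCQ at $\bar y=0$, with the following properties.*

1. *For every relatively open $U\subset\Pi$ there is a $\mathscr C^\infty$ curve $f:\mathbb R\to\mathbb R^m$ such that, for $F(x,y):=y-f(x)$, $\omega:=\mathbb R$ and $\bar x:=0$,*
$$\bar\Lambda=\Pi\times\{0\},\qquad\Lambda_c=U\times\{0\}.$$
2. *If $U$ is also semialgebraic, the same can be achieved with a polynomial mapping $f:\mathbb R^n\to\mathbb R^m$ and a polyhedral cone $\omega\subset\mathbb R^n$.*

The proof is given in the Appendix. In these problems $G=I$, and $M$ has the Aubin property, because $y$ is the projection of $f(x)+z$ onto $\Gamma$.

Both statements are best possible. The set $\Lambda_c$ is always relatively open by Lemma 2.1. For polynomial $F$ and $q$ and polyhedral $\omega$ it is also semialgebraic, by (8) and the Tarski-Seidenberg theorem.

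## 4 Main results

We now collect what a calm multiplier means for the two optimization problems. The linearization of the constraints of (3) at $(\bar w,\bar\lambda)$ is the following system in $(u,e,\mu)$:

$$\begin{aligned}&u\in T_\omega(\bar x),\qquad Eu+H(\bar\lambda)e+A^\top\mu=0,\\ &\langle a_i,e\rangle=0\ \text{ if }\bar\lambda_i>0,\qquad\min\{\mu_i,-\langle a_i,e\rangle\}=0\ \text{ if }\bar\lambda_i=0.\end{aligned}\tag{15}$$

A feasible point is *B-stationary* if the derivative of the objective is nonnegative on the tangent cone to the feasible set.

**Theorem 4.1** *Assume (A1), (A2) and $\Lambda_c\neq\emptyset$.*

1. *$M$ is calm at $(0,\bar w)$, and every feasible point of (1) near $\bar w$ has a multiplier.*
2. *For every $\bar\lambda$ in the closure of $\Lambda_c$, the triple $(\bar x,\bar y,\bar\lambda)$ is a local solution of (3) if and only if $(\bar x,\bar y)$ is a local solution of (1).*
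3. *For every $\bar\lambda\in\Lambda_c$, the cone $T_{M(0)}(\bar w)$ consists of the pairs $(u,e)$ for which (15) has a solution $\mu$. If $\varphi$ is differentiable, then $(\bar x,\bar y,\bar\lambda)$ is B-stationary for (3) if and only if $(\bar x,\bar y)$ is B-stationary for (1).*
4. *If MFCQ and strict complementarity hold, then statement 2 applies to all $\bar\lambda\in\bar\Lambda$, and statement 3 to all $\bar\lambda\in\Lambda_0$.*

We comment on these statements before giving the proof. By statement 1, calmness of the enhanced problem at any one multiplier already gives the qualification condition used in [14] and [1, Theorem 2.1] for the original problem. Under (A1) and (A2), no choice of multiplier can make the calmness requirement for (3) weaker than that for (1).

Statement 2 matters for numerical methods, which return only one multiplier. If that multiplier is calm, local optimality need not be checked at the others. Statement 3 shows that all calm multipliers lead to the same linearized feasible directions $(u,e)$, although the matrices $H(\bar\lambda)$ may differ.

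*Proof.* Statement 1 is contained in Theorem 3.1.

For statement 2, let $\lambda\in\Lambda_c$. By Theorem 3.1, $d(\lambda,\Lambda(w))\to0$ as $w\to\bar w$ in $M(0)$. By the triangle inequality, this extends to every $\bar\lambda$ in the closure of $\Lambda_c$. So every sequence in $M(0)$ tending to $\bar w$ lifts, from some index on, to a sequence in $\tilde M(0)$ tending to $(\bar w,\bar\lambda)$. Local optimality therefore passes from (3) to (1). The converse holds because $\tilde M(0)$ projects into $M(0)$.

For statement 3, estimate (11) with $z=0$ shows that $T_{M(0)}(\bar w)$ is the projection of $T_{\tilde M(0)}(\bar w,\bar\lambda)$. This gives the equivalence of B-stationarity. Every element of the latter cone solves (15) by (7). Conversely, let $(u,e,\mu)$ solve (15), and choose $x_k\in\omega$ and $t_k\downarrow0$ with $(x_k-\bar x)/t_k\to u$. Then $\rho(x_k,\bar y+t_ke,\bar\lambda+t_k\mu)=o(t_k)$, so $(u,e,\mu)$ is tangent by (8).

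Statement 4 follows from Theorem 3.2 and the density of $\Lambda_0$ in $\bar\Lambda$. □

## 5 Application to bilevel programming

Consider the optimistic bilevel program

$$\min_{x,y}\big\{\varphi(x,y)\mid x\in\omega,\ y\in\operatorname{argmin}\{\phi(x,y')\mid y'\in\Gamma\}\big\},\tag{16}$$

where $\phi\in\mathscr C^2$ is convex in its second variable and (A1) holds. This is problem (1) with $F=\nabla_y\phi$. The matrix $G$ is symmetric and positive semidefinite, so (A2) holds and the results above apply. In three examples of type (16) from the literature, Theorem 3.2 determines the calm multipliers by inspection. In each of them, $\bar w=0$, MFCQ holds and $\bar\Lambda$ is the unit simplex in $\mathbb R^2$.

**Example 5.1** In [1, Example 4.1] one has $q(y)=(y_1^2-y_2,-y_2)$, $F=(0,1)$ and $\omega=\mathbb R$. The mapping $M$ is calm and $M(0)=\mathbb R\times\{0\}$, so statement 2 of Theorem 3.2 holds. Since $K(\lambda)=\{0\}$ exactly when $\lambda_1>0$, we recover $\Lambda_c=\bar\Lambda\setminus\{(0,1)\}$.

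In [1, Example 3.1], $F$ is replaced by $(x,1)$. The equilibria are $y=(-x/2,x^2/4)$, and $q_2(y)<0$ for $x\neq0$. Hence $\Lambda_c=\emptyset$. This corrects the remark following that example, according to which $(1,0)$ is calm. For a direct check, take

$$x=-2t(1-t),\qquad y=(t,0),\qquad\lambda=(1-t,t).$$

The residual is $t^2$. The distance to $\tilde M(0)$ is at least $t$, because $\lambda_2y_1=0$ on that set. △

**Example 5.2** In [9, Example 1] one has $q_i(y)=y_3+y_i^2/2$ for $i=1,2$, and $F(x,y)=(y_1-x_1,y_2-x_2,-1)$. The controls $x=(2t,0)$, $t>0$, are admissible. They yield $y=(t,0,-t^2/2)$, where $q_2(y)<0$. Again, $\Lambda_c=\emptyset$. △

## Appendix

*Proof of Theorem 3.3.* We arrange that the multiplier set at nearby equilibria contains one badly scaled inequality, which is binding only near a prescribed point $c\in\Pi$.

*The constraints.* Let $B$ have $p$ rows and columns $B_1,\dots,B_l$. Write $y=(\alpha,\beta,\gamma,\eta)\in\mathbb R^p\times\mathbb R^l\times\mathbb R\times\mathbb R$ and define, for $j=1,\dots,l$,

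$$\begin{aligned}q_j(y)&:=\langle B_j,\alpha\rangle+\tfrac12(\beta_j-\eta)^2,&q_{l+j}(y)&:=\beta_j+\tfrac12\eta^2,\\ q_{2l+1}(y)&:=\textstyle\sum_j\beta_j+\tfrac l2(\gamma+\eta)^2,&q_{2l+2}(y)&:=\gamma.\end{aligned}$$

The corresponding multipliers are $\lambda=(\xi,\sigma,\mu,\nu)\in\mathbb R^l\times\mathbb R^l\times\mathbb R\times\mathbb R$. Let $\mathbf e$ be the first unit vector of $\mathbb R^p$ and $\mathbf 1$ the vector of ones in $\mathbb R^l$. The direction $(-\mathbf e,-\mathbf 1,-1,0)$ verifies MFCQ at $0$.

Put $\hat\varepsilon:=\varepsilon+\varepsilon^2/2$ and

$$Y(\varepsilon):=(-\tfrac12\hat\varepsilon^2\mathbf e,\ -\tfrac12\varepsilon^2\mathbf 1,\ 0,\ \varepsilon).$$

Then $q(Y(\varepsilon))\equiv0$. So all gradients at $Y(\varepsilon)$ are orthogonal to $Y'(\varepsilon)$, whose last component is $1$. Let $W(\varepsilon,c,r)$ be the unique vector orthogonal to $Y'(\varepsilon)$ whose first three blocks are

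$$b,\qquad\hat\varepsilon(\mathbf 1-c),\qquad l\varepsilon\hat\varepsilon(1-r).$$

It is a polynomial in $(\varepsilon,\varepsilon c,r)$. The equation $\nabla q(Y(\varepsilon))^\top\lambda=W(\varepsilon,c,r)$ is equivalent to its first three blocks, that is, to

$$B\xi=b,\qquad\sigma_j=\hat\varepsilon(1+\xi_j-c_j)-\mu\ \ (j=1,\dots,l),\qquad\nu=l\varepsilon\big(\hat\varepsilon(1-r)-\mu\big).\tag{17}$$

For bounded $\varepsilon$, the residuals of the full equation and of (17) are bounded by constant multiples of each other. If $\varepsilon\ge0$, $c\in\Pi$ and $r\le1$, then (17) has a nonnegative solution with $\mu=0$. Hence $Y(\varepsilon)$ is the projection of $Y(\varepsilon)+W(\varepsilon,c,r)$ onto $\Gamma$.

*The calm multipliers.* Consider functions $\varepsilon(x)\ge0$, $c(x)\in\Pi$ and $r(x)$ on $\omega$. Suppose that $\varepsilon$, $\varepsilon c$ and $r$ are restrictions of smooth functions vanishing at $0$. Put

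$$f(x):=Y(\varepsilon(x))+W(\varepsilon(x),c(x),r(x)).$$

Near $\bar w=0$, the points of $M(0)$ are $w=(x,Y(\varepsilon(x)))$, and $\Lambda(w)$ is the set of nonnegative solutions of (17). In particular, $\bar\Lambda=\Pi\times\{0\}$. At such $w$ and for $\lambda\ge0$, the quantity $\rho(w,\lambda)$ is comparable to the residual of (17).

Let $X$ be the set of all limits of $c(x_k)$, where $x_k\to0$ in $\omega$, $\varepsilon(x_k)>0$ and $r(x_k)>0$. We claim that

$$\Lambda_c=(\Pi\setminus X)\times\{0\}.\tag{18}$$

Let $\bar\xi\in X$, and evaluate $\varepsilon$, $c$, $r$ along a corresponding sequence. The vectors $\lambda=(c,0,\hat\varepsilon,0)$ tend to $(\bar\xi,0)$ and have residual $l\varepsilon\hat\varepsilon r$ in (17). Every nonnegative solution of (17) satisfies $\mu\le\hat\varepsilon(1-r)$, so $d(\lambda,\Lambda(w))\ge\hat\varepsilon r$. As $\varepsilon\to0$, estimate (14) fails. By Proposition 3.1, $(\bar\xi,0)$ is not calm.

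Now let $\bar\xi\in\Pi\setminus X$. Take $x\in\omega$ near $0$ and $\lambda\ge0$ near $(\bar\xi,0)$, with residual $\delta$ in (17). By Hoffman's lemma there is $\xi'\in\Pi$ with $\|\xi-\xi'\|=O(\delta)$. Put

$$\mu':=\min\Big\{\mu,\ \hat\varepsilon\min_j(1+\xi_j'-c_j)\Big\}\ge0.$$

Since $\sigma\ge0$, we have $\mu-\mu'=O(\delta)$. Define $\sigma'$ and $\nu'$ from $\xi'$ and $\mu'$ by (17). Then $\lambda':=(\xi',\sigma',\mu',\nu')$ is within $O(\delta)$ of $\lambda$, and $\sigma'\ge0$. The components of $c-\xi'$ add up to zero, so

$$\nu'\ge l\varepsilon\hat\varepsilon\Big(\max_j(c_j-\xi_j')-r\Big)\ge l\varepsilon\hat\varepsilon\Big(\frac{\|c-\xi'\|}{2l}-r\Big).$$

This is nonnegative if $\varepsilon=0$ or $r\le0$. In the remaining case, $c(x)$ stays away from $\bar\xi$ because $\bar\xi\notin X$, while $\xi'$ is close to $\bar\xi$ and $r$ is small. So $\nu'\ge0$ again. Thus $\lambda'\in\Lambda(w)$ and (14) holds. Proposition 3.1 completes the proof of (18).

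It remains to achieve $X=\Pi\setminus U$. If $U=\Pi$, take $\varepsilon=r=0$. From now on, let $U\ne\Pi$.

*Statement 1.* Choose points $c^k\in\Pi\setminus U$ whose set of cluster points is $\Pi\setminus U$. Choose nonzero $\mathscr C^\infty$ functions $\chi_k\ge0$, supported in $(\frac1{k+1},\frac1k)$, whose derivatives of orders $0,\dots,k$ are bounded by $2^{-k}$. Put $\varepsilon:=r:=\sum_k\chi_k$. Let $c:=c^k$ on the support of $\chi_k$, and $c:=c^1$ outside all the supports. Then $\varepsilon$ and $\varepsilon c=\sum_k\chi_kc^k$ are of class $\mathscr C^\infty$, and $X=\Pi\setminus U$.

*Statement 2.* Every closed semialgebraic set is a finite union of sets defined by nonstrict polynomial inequalities [4, Theorem 2.7.2]. Write accordingly

$$\Pi\setminus U=\bigcup_i\{c\in\Pi\mid g_{ij}(c)\ge0\text{ for all }j\},$$

and let $R>0$ bound all $g_{ij}$ on $\Pi$. Define the nonnegative polynomial

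$$P(c,\zeta):=\prod_i\sum_j(g_{ij}(c)-\zeta_{ij})^2,$$

and let $d$ be its degree. A point $c\in\Pi$ lies outside $U$ exactly when $P(c,\zeta)=0$ for some $\zeta$ with entries in $[0,R]$. Take the polyhedral cone

$$\omega:=\{\varepsilon(1,c,\zeta)\mid\varepsilon\ge0,\ c\in\Pi,\ 0\le\zeta_{ij}\le R\}.$$

For $x=\varepsilon(1,c,\zeta)$, put $r(x):=\varepsilon^{d+1}(\varepsilon-P(c,\zeta))$. Then $\varepsilon$, $\varepsilon c$ and $r$ are polynomials in $x$ vanishing at $0$. Moreover, $r(x)>0$ means that $P(c,\zeta)<\varepsilon$. By compactness, $X=\Pi\setminus U$. □
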